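# Diffusions with few Wiener processes on orthogonal groups: sharp relaxation times for multiple pose estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The orientations of $k$ targets form a point of $\mathrm{SO}(3)^k$. The sampler of Srivastava, Grenander, Jensen and Miller explores their posterior with $3k$ Wiener processes, each driving one left-invariant vector field. We determine how far this number can be reduced. We allow the Langevin diffusion to use any $m$ fixed left-invariant fields with bounded noise power per target. The posterior is a product whose factors are uniformly smooth and have nondegenerate Fisher information, so that $3k$ fields give a bounded relaxation time. For fixed $m\ge2$, the best possible relaxation time is $k^{(1+o(1))\log_2k/(6(m-1))}$. For $m=k^\alpha$ with $0<\alpha<1$ fixed, it is $k^{\log_2(1/\alpha)+O(1)}$. Thus two Wiener processes suffice for exponential convergence, but a polynomial relaxation time requires a positive power of $k$ of them. The upper bounds are attained by explicit fields that do not depend on the data.

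*MSC:* primary 60J60; secondary 65C05; 53C17

*Keywords:* Pose estimation; Hypoelliptic diffusion; Spectral gap; MCMC sampling; Rotation group

## 1. Introduction

A Bayesian system for target recognition must average over the poses of all the objects in a scene. For $k$ rigid objects, the orientations lie in $\mathcal X_k=\mathrm{SO}(3)^k$, and the posterior $\mu$ has density proportional to $e^{-H}$ with respect to Haar measure. Srivastava et al. (2002) compute posterior averages along a Markov process whose jumps change $k$ and whose diffusion moves the poses. They prove ergodicity and leave the rate of convergence aside.

Their diffusion is the case $m=3k$ of the stochastic differential equation

$$
dX(t)=-\sum_{a=1}^m (Z_aH)\,Z_a\,dt+\sqrt2\sum_{a=1}^m Z_a\circ dW_a(t), \tag{1}
$$

where the $Z_a$ are left-invariant fields and the $W_a$ are independent Wiener processes. (The factor $\sqrt2$ makes (1) agree with their generator.) Every field costs a directional derivative of the image likelihood, a random input and a flow. A field may, however, turn many targets at once, and two fields can generate the whole Lie algebra (Kuranishi, 1951). How many does the sampler really need?

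We answer this question when the poses are independent under the posterior and the data are informative about each of them. For fixed $m\ge2$, the smallest attainable relaxation time is

$$
\exp\left\{(1+o(1))\frac{\log^2k}{6(m-1)\log 2}\right\}, \tag{2}
$$

and it becomes polynomial only when $m$ is a positive power of $k$.

The mechanism is as follows. To turn one target alone, the diffusion has to form nested commutators of collective rotations. The likelihood confines a collective rotation of $n$ targets to angles of about $n^{-1/2}$, so a commutator of such rotations slows the diffusion by a factor of about $n$. Each level of nesting divides $n$ by about $2^{3m-3}$ at best. The product of these losses is (2).

The closest earlier work is Baudoin et al. (2008). They propose hypoelliptic gradient diffusions on Lie groups in order to save Brownian motions, and they prove spectral gaps by perturbing a reference energy. They do not address the dependence on dimension. Grothaus and Hurtado-Quiceno (2026) study degenerate Langevin dynamics on the single group $\mathrm{SE}(3)$. Dodds and Furman (2025, Section 8) obtain quantitative gaps on $\mathrm{SO}(3)^k$ with a bounded number of generators, for Haar measure. We know of no earlier superpolynomial lower bound valid for all choices of fields, and of no earlier subexponential upper bound for informative posteriors with $m$ fixed. With $q=1/k$ and $d=3m-3$, formula (2) coincides with the relaxation time of the East-like spin model on $\mathbb Z^d$ at vacancy density $q$ (Chleboun et al., 2016). We use no result on that model.

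Several tools are borrowed. Brackets serve as products of polynomials in ensemble control (Khaneja and Li, 2005), and high-order commutator formulas appear in Childs and Wiebe (2013). We also use path comparison (Diaconis and Saloff-Coste, 1993), the stability of exponential weights (McSherry and Talwar, 2007), and the classical de la Vallée Poussin device of multiplying two reproducing kernels.

Section 2 describes the model and states the results. Sections 3 and 4 develop general lower and upper bounds. Section 5 constructs the fields and completes the proofs, and Section 6 gives examples.

## 2. Bayesian model and diffusions with shared noise

Identify $v\in\mathbb R^3$ with the skew matrix $w\mapsto v\times w$, and let $E_1,E_2,E_3$ be the coordinate axes. The Lie algebra of $\mathcal X_k$ is $(\mathbb R^3)^k$, with the componentwise cross product. For $u$ in this algebra put
$$Y_uf(x)=\tfrac{d}{dt}f(x\exp tu)\big|_{t=0},$$
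and let $\|u\|_p$ be the $\ell^p$ norm of $(|u_i|)_i$. Let $d_p(x,y)$ be the $\ell^p$ norm of the rotation angles of the $x_i^{-1}y_i$. This metric is bi-invariant. Write $|g|_p=d_p(g,e)$, where $e$ is the identity.

A *design* is a list $z=(z_1,\dots,z_m)$ in $(\mathbb R^3)^k$ such that

$$
\sum_{a=1}^m|z_{a,i}|^2\le3\qquad\text{for every target } i. \tag{3}
$$

The coordinate design, with $m=3k$, satisfies (3) with equality. For $Z_a=Y_{z_a}$, the process (1) is reversible under $\mu$, and its Dirichlet form is
$$\mathcal E(f)=\int|Zf|^2d\mu,\qquad |Zf|^2=\sum_a(Z_af)^2.$$

The *relaxation time* $\tau(z)$ is the least constant such that $\operatorname{Var}_\mu f\le\tau(z)\,\mathcal E(f)$ for all smooth $f$. It governs the ergodic averages: their largest asymptotic variance, over $f$ of unit variance, is $2\tau(z)$. Let $\tau_{\rm full}$ be its value for the coordinate design. Let $\tau_m$ be its infimum over designs with $m$ fields, which may be chosen with knowledge of $H$. Then $\tau_m$ is nonincreasing in $m$. Also $\tau_1=\infty$, because a single field preserves an axis of each target.

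Fix $\beta\ge1$. We use two conditions on the posterior.

**(P)** $H(x)=\sum_i h_i(x_i)$. The derivatives of each $h_i$ of orders one to three along unit left-invariant fields are bounded by $\beta$, and $\int(Y_vh_i)^2d\mu\ge|v|^2/\beta$ for $v\in\mathbb R^3$.

**(S)** $|Y_uY_vH|\le\beta\|u\|_2\|v\|_2$ everywhere, and $\tau_{\rm full}\le k^\beta$.

Under (P), each marginal density is bounded above and below. Bounded perturbation (Holley and Stroock, 1987) and tensorization then give $\tau_{\rm full}\le C(\beta)$. Thus (P) implies (S) for large $k$.

**Theorem 1.** *Fix $m\ge2$. Under* (P),
$$
\lim_{k\to\infty}\frac{\log\tau_m}{\log^2k}=\frac1{6(m-1)\log2}.
$$
*The upper bound holds under* (S), *with a design depending only on $k$ and $m$.*

**Theorem 2.** *Fix $0<\alpha<1$ and let $m=\lfloor k^\alpha\rfloor$. Under* (P), *for large $k$,*
$$
k^{\log_2(1/\alpha)-17}\le\tau_m\le k^{\log_2(1/\alpha)+14}.
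$$
*Under* (S), *for large $k$, a design depending only on $k$ and $\alpha$ has $\tau(z)\le(1+\tau_{\rm full})\,k^{\log_2(1/\alpha)+13}$.*

Monotonicity in $m$ gives the following consequence of Theorem 2.

**Corollary 1.** *Under* (P), *$\tau_{m(k)}\le k^{O(1)}$ as $k\to\infty$ if and only if $\liminf\log m(k)/\log k>0$.*

Throughout, $k$ is large. Constants $c,C$ may depend on $\beta$ and on parameters declared fixed, but not on $k$ or the design.

A *horizontal path of length $\ell$* is a solution on $[0,\ell]$ of $\gamma^{-1}\dot\gamma=\sum_ac_a(t)z_a$ with $\sum_ac_a(t)^2\le1$. By (3), its $d_\infty$-speed is at most 2. Left translates and reversals of horizontal paths are horizontal.

## 3. Lower bound on $\mathrm{SO}(3)^k$

In this section we assume (P) and consider any design with $m\ge2$. The constants do not depend on $m$. Put
$$
d=3m-3,\qquad D_j=\binom{2^j+d}{d},\qquad R=\lceil\log^3k\rceil .
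$$

**Theorem 3.** *Fix positive integers $r,s$. For large $k$, if an integer $J\ge0$ satisfies $D_{J+r}^{1+2/r}\le k^{1-3/s}$, then*
$$
\tau(z)\ge k^{-4}\prod_{j=s+1}^{J}\frac{k}{4R^{10}D_{j+r}^{1+1/r}}. \tag{4}
$$

We shall show that a horizontal path through typical configurations must be very long in order to turn a certain target. The hypothesis implies $m\le k$ and $J\le\log_2k$. For $0\le j\le J$ set
$$
\varepsilon_j=R^4\big(D_{j+r}^{1+1/r}/k\big)^{1/2},
$$
so that $\varepsilon_j\le R^4k^{-3/(2s)}$.

For each target $i$, choose an oriented orthonormal basis in which the last two coordinates of $z_{1,i}$ and the last coordinate of $z_{2,i}$ vanish. In this section, vectors and matrices at $i$ are written in that basis. The other $d$ coordinates of the design are functions of $i$. Let $\mathcal P_j$ be the space of polynomials of degree at most $2^j$ in these functions. Then
$$\dim\mathcal P_j\le D_j,\qquad \mathcal P_j\mathcal P_j\subset\mathcal P_{j+1}.$$

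For a set $S$ of targets and a matrix-valued function $\xi$, let $\|\xi\|_S$ be the largest operator norm of $\xi_i$ for $i\in S$. Let $\operatorname{err}_j(\xi,S)$ be the distance, in this norm, from $\xi$ to the functions with entries in $\mathcal P_j$.

A *test* is an inequality
$$
\Big|\sum_l c_l\varphi_l(x_l)\Big|\le R\|c\|_2, \tag{5}
$$
where the $c_l$ are real and the vector- or matrix-valued functions $\varphi_l$ have $\mu$-mean zero, are bounded by $C$ and are $C$-Lipschitz. By Hoeffding's inequality, a test fails with probability at most $Ce^{-R^2/C}$, even if its threshold is halved.

The first lemma says that a small, nearly polynomial displacement between typical configurations is in fact smaller still, at most targets.

**Lemma 1.** *Let $0\le j\le J$ and let $S$ be a set of targets. There are a subset $S'$ with $|S\setminus S'|\le(r+1)k/R^2$, and at most $2k^2$ tests, with the following property. If $x,y$ pass the tests and $\xi=x^{-1}y-I$ satisfies*
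$$\|\xi\|_S\le2\varepsilon_j,\qquad \operatorname{err}_j(\xi,S)\le6/k,$$
*then $\|\xi\|_{S'}\le\varepsilon_j$.*

**Proof.** For a set $V$ of targets and $i\in V$, define
$$
K_n(V,i)=\max\Big\{p(i)^2:\ p\in\mathcal P_n,\ \sum_{l\in V}p(l)^2\le1\Big\}.
$$
This is the sum of the squares at $i$ of an orthonormal basis of $\mathcal P_n|_V$, so $\sum_{i\in V}K_n(V,i)\le D_n$. It is nondecreasing in $n$, and it is at least $1/k$ because $\mathcal P_n$ contains the constants.

Put $\theta^2=R^2D_{j+r}/k$ and $\Gamma=(k\theta^2)^{1/(2r)}$. Define
$$
V_0=S,\qquad V_{n+1}=\{i\in V_n:K_{j+r}(V_n,i)\le\theta^2\},\qquad S'=V_{r+1}.
$$
Each step removes at most $k/R^2$ targets.

Fix $i\in S'$. The numbers $K_{j+n}(V_n,i)$, $0\le n\le r$, lie in $[1/k,\theta^2]$. Hence, for some $n<r$,
$$K_{j+n+1}(V_{n+1},i)\le\Gamma^2K_{j+n}(V_n,i).$$
All sums and $\ell^p$ norms below are over $V_n$. Choose $q\in\mathcal P_{j+n}$ with $q(i)=1$ and $\|q\|_2^2=1/K_{j+n}(V_n,i)$. Let $\kappa$ be the reproducing kernel at $i$ of $\mathcal P_{j+n+1}|_{V_{n+1}}$, extended by zero. Thus
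$$p(i)=\sum\kappa p\quad(p\in\mathcal P_{j+n+1}),\qquad \|\kappa\|_2^2=K_{j+n+1}(V_{n+1},i).$$

Let $(\phi_\nu)$ be an orthonormal basis of $\mathcal P_{j+n+1}|_{V_n}$. On $V_{n+1}$ we have $\sum_\nu\phi_\nu^2\le\theta^2$ and $|q|\le\theta\|q\|_2$. Therefore
$$
\|\kappa q\|_1\le\|\kappa\|_2\|q\|_2\le\Gamma,\qquad
\|\kappa q\|_2\le\Gamma\theta,\qquad
\sum_\nu\|\kappa\phi_\nu\|_2^2\le\theta^2\|\kappa\|_2^2. \tag{6}
$$

Next put $\mathcal I_l=\int\nabla h_l\nabla h_l^{T}d\mu$ and $F_l=\mathcal I_l^{-1}\nabla h_l$. Integration by parts gives $\int F_l\,d\mu=0$ and $\int Y_vF_l\,d\mu=v$. So $Y_vF_l=v+G_lv$ for a matrix function $G_l$ of mean zero. By (P), both $F_l$ and $G_l$ may be used in tests. For the target $i$ we impose the tests with $(c,\varphi)=(\kappa q,F)$ and with $(c,\varphi)=(\kappa\phi_\nu,G)$ for every $\nu$. Over all $i$, this makes at most $2k^2$ tests.

Take the skew part of a best approximation to $\xi$. It is a vector-valued function $p$ with coordinates in $\mathcal P_j$. Since $6/k\le\varepsilon_j^2$, on $S$ we have $\log(x_l^{-1}y_l)=p_l+O(\varepsilon_j^2)$ and $|p_l|\le1$. Taylor's formula gives
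$$
F_l(y_l)-F_l(x_l)=p_l+G_l(x_l)p_l+O(\varepsilon_j^2).
$$
Multiply by $\kappa_lq_l$ and sum. The coordinates of $qp$ belong to $\mathcal P_{j+n+1}$, so
$$
p_i=\sum_l\kappa_lq_l\big(F_l(y_l)-F_l(x_l)\big)-\sum_l\kappa_lG_l(x_l)\,q_lp_l+O(\Gamma\varepsilon_j^2).
$$

The first sum has norm at most $2R\Gamma\theta$ by (5) and (6). For the second, expand $qp=\sum_\nu\phi_\nu w_\nu$, where $\sum_\nu|w_\nu|^2\le\|q\|_2^2$. The tests, Cauchy–Schwarz and (6) bound its norm by $R\Gamma\theta$. Hence
$$|\xi_i|\le C\Gamma(R\theta+\varepsilon_j^2).$$
Finally, $\Gamma R\theta\le\varepsilon_j/R$ and $\Gamma\varepsilon_j\le R^5k^{-3/(2s)}$. So $|\xi_i|\le\varepsilon_j$ for large $k$. $\square$

Define $b_j=2R\,\varepsilon_{\min(j+s,J)}$ and $B_j=b_1\cdots b_j$, with $B_0=1$. For large $k$ we have $k^{-1/2}\le b_j\le k^{-1/s}$.

**Lemma 2.** *There are a target $i$ and at most $2Rk^2$ tests with the following property. If a horizontal path from $x$ to $y$ has length at most $L=1/(2kB_J)$, and all its points pass the tests, then $|x_i^{-1}y_i-I|\le\varepsilon_J$.*

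**Proof.** Let $n_*=\lfloor\log_2(1/B_J)\rfloor$, which is at most $R$. For $0\le n\le n_*$ put $t_n=2^n/k$, and let $j_n$ be the least $j\in[0,J]$ with $t_nB_j\le1/k$.

Let $S_0$ contain all targets. Obtain $S_{n+1}$ by applying Lemma 1 to $j_{n+1}$ and $S_n$, and collect all the resulting tests. At most $(r+1)k/R$ targets are removed in total, so $S_{n_*}$ is nonempty.

We prove by induction that, for paths of length at most $t_n$ whose points pass the tests, $\xi=x^{-1}y-I$ satisfies
$$
\|\xi\|_{S_n}\le\varepsilon_{j_n},\qquad
\operatorname{err}_j(\xi,S_n)\le c_nt_nB_j\quad(0\le j\le J), \tag{7}
$$
where $c_n=2(1+1/R)^n\le6$. The case $n=n_*$ proves the lemma.

For $n=0$ we have $\|\xi\|_{S_0}\le2/k\le\varepsilon_0$. In the Picard series for $x^{-1}y$, the term of order $\nu$ is a polynomial of degree $\nu$ in the coordinates of the design, and its norm is at most $(2/k)^\nu$. Thus
$$\operatorname{err}_j(\xi,S_0)\le2(2/k)^{2^j+1}\le2k^{-1-j/2}\le c_0t_0B_j.$$

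For the inductive step, cut a path of length at most $t_{n+1}$ into halves, with displacements $\xi'$ and $\xi''$. Then $\xi=\xi'+\xi''+\xi'\xi''$. Since the matrices $I+\xi_l'$ are orthogonal, $\|\xi\|_{S_n}\le2\varepsilon_{j_n}\le2\varepsilon_{j_{n+1}}$. We claim that
$$
\operatorname{err}_j(\xi,S_n)\le c_{n+1}t_{n+1}B_j\qquad(0\le j\le J). \tag{8}
$$

For $j=0$ this follows from the speed bound, and it is trivial if $t_nB_j\ge1$. In the remaining case, the bound $b_l\le k^{-1/s}$ gives $j_n\le\min(j+s,J)$, so $\varepsilon_{j_n}\le b_j/(2R)$. Let $p',p''$ be best approximations to $\xi',\xi''$ with entries in $\mathcal P_{j-1}$. Then $\|p'\|_{S_n}\le2\varepsilon_{j_n}$, the entries of $p'p''$ lie in $\mathcal P_j$, and
$$\xi'\xi''-p'p''=(\xi'-p')\xi''+p'(\xi''-p'').$$
It follows that
$$
\operatorname{err}_j(\xi,S_n)\le2c_nt_nB_j+3\varepsilon_{j_n}c_nt_nB_{j-1}\le\Big(2+\frac3{2R}\Big)c_nt_nB_j,
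$$
which proves (8). In particular $\operatorname{err}_{j_{n+1}}(\xi,S_n)\le6/k$. Lemma 1 now gives the first half of (7) for $n+1$, and (8) gives the second. $\square$

**Proof of Theorem 3.** Let $\Omega$ be the closed set where the tests of Lemma 2 hold, and let $\Omega_0$ be the set where they hold with half the threshold. Then $\mu(\Omega_0^c)\le e^{-R}$. Since $\|c\|_1\le\sqrt k\|c\|_2$, every point within $d_\infty$-distance $2/k$ of $\Omega_0$ belongs to $\Omega$.

Let $U$ be the set of points of $\Omega$ at which target $i$ has rotation angle at most 1. Let $\rho(x)\in[0,\infty]$ be the least length of a horizontal path in $\Omega$ from $U$ to $x$. It is lower semicontinuous by compactness. Define
$$
f(x)=\big(1-k\,d_\infty(x,\Omega_0)\big)_+\,\min\{\rho(x)/L,1\}. \tag{9}
$$
This function vanishes on $U$. By Lemma 2, it equals 1 at the points of $\Omega_0$ where target $i$ has angle at least 2. Both sets have probability bounded below, so $\operatorname{Var}_\mu f\ge c$.

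Near the support of the first factor in (9), flow lines of $Z_a$ stay in $\Omega$. Hence $f$ is Lipschitz along these lines, and almost everywhere
$$|Z_af|\le L^{-1}+2k\,1_{\Omega_0^c}.$$
Since $m\le k$ and $\log L\le C\log^2k$, we obtain $\mathcal E(f)\le CkL^{-2}$. Smoothing by left convolution commutes with each $Z_a$, so the Poincaré inequality applies to $f$. Thus $\tau(z)\ge cL^2/k\ge k^{-4}B_J^{-2}$, which implies (4). $\square$

## 4. Upper bound on $\mathrm{SO}(3)^k$

In this section we assume (S). The *radius* of a path starting at $e$ is the largest value of $|\cdot|_2$ along it.

We first show that paths of small radius give a Poincaré inequality. From an atypical starting point, such a path may climb in energy by a power of $k$. The proof handles those points by running the path backwards, which leads downhill.

**Lemma 3.** *Let $N=\lceil\log^3k\rceil$ and $1\le L\le e^{N/2}$. Suppose every $g$ with $|g|_\infty\le k^{-3}$ is reached from $e$ by a horizontal path of length at most $L$ and radius at most $1/N$. Then*
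$$\tau(z)\le Ck^7(1+\tau_{\rm full})N^2L^2.$$

**Proof.** Write $\Delta_x(g)=H(xg)-H(x)$. Integrating the mixed derivative of $H(x\exp(su)\exp(tv))$ and using (S) gives
$$
|\Delta_{xh}(g)-\Delta_x(g)|\le\beta|h|_2|g|_2. \tag{10}
$$
The gradient of $H$ vanishes at a minimum, and the $d_2$-diameter of $\mathcal X_k$ is $\pi\sqrt k$. Hence $H$ is $\pi\beta k$-Lipschitz for $d_\infty$.

We use the following path estimate. Let $\omega$ be a horizontal path of length $\ell$ from $e$ to $h$. Suppose $w,w'\ge0$ satisfy $w(x)e^{\Delta_x(\omega(t))}\le w'(x\omega(t))$ for all $x,t$. Cauchy–Schwarz and the substitution $y=x\omega(t)$ give
$$
\int w(x)\big(f(xh)-f(x)\big)^2d\mu(x)\le\ell^2\int w'|Zf|^2d\mu. \tag{11}
$$

Let $f$ be smooth with mean zero. Fix $g$ as in the statement, with its path $\gamma$. Choose at most $kL+2$ points $g_n$ along $\gamma$, including its ends, with time gaps at most $1/k$. Put $\Delta^*(x)=\max_n\Delta_x(g_n)$. Then $\Delta_x(\gamma(t))\le\Delta^*(x)+C$, so (11) yields
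$$
\int_{\{\Delta^*\le3\}}\big(f(xg)-f(x)\big)^2d\mu\le CL^2\mathcal E(f). \tag{12}
$$

For the other points define
$$
p_n(x)=\frac{e^{N\Delta_x(g_n)}}{\sum_le^{N\Delta_x(g_l)}},\qquad
w_n(x)=p_n(x)\,1\{\Delta^*(x)>2,\ \Delta_x(g_n)\ge\Delta^*(x)-1\}.
$$
Since $(kL+2)e^{-N}\le1/2$, we have $\sum_nw_n\ge1/2$ on $\{\Delta^*>2\}$. By (10), $p_n(x)\le Cp_n(y)$ whenever $d_2(x,y)\le2$.

Let $\omega_n$ be the path from $e$ to $g_n^{-N}$ obtained by running the part of $\gamma$ up to $g_n$ backwards $N$ times. Its points have the form $g_n^{-l}\gamma(t)$ with $1\le l\le N$, and its radius is at most 2. Applying (10) to each of the $l+1$ factors gives
$$
\Delta_x\big(g_n^{-l}\gamma(t)\big)=-l\Delta_x(g_n)+\Delta_x(\gamma(t))+O(1).
$$
Where $w_n(x)>0$, this is at most $C$ along the whole path and at most $C-N$ at its end. Now use
$$f(x)^2\le2\big(f(xg_n^{-N})-f(x)\big)^2+2f(xg_n^{-N})^2.$$
Apply (11) with $w'=Cp_n$ to the first term, and change variables in the second. This gives
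$$
\int w_nf^2d\mu\le CN^2L^2\int p_n|Zf|^2d\mu+Ce^{-N}\int p_nf^2d\mu.
$$
Summing over $n$,
$$
\int_{\{\Delta^*>2\}}f^2d\mu\le CN^2L^2\mathcal E(f)+Ce^{-N}\operatorname{Var}_\mu f. \tag{13}
$$
If $\Delta^*(x)>3$, then $\Delta^*(xg)>2$ by (10). Also $|\Delta_x(g)|\le C$. Therefore (12) and (13) imply
$$
\int\big(f(xg)-f(x)\big)^2d\mu\le CN^2L^2\mathcal E(f)+Ce^{-N}\operatorname{Var}_\mu f. \tag{14}
$$

Finally, take a smooth product density $\psi$ supported in $\{|g|_\infty\le k^{-3}\}$ with $\int|\nabla\psi|^2/\psi\le Ck^7$. Put $\tilde f(x)=\int f(xg)\psi(g)\,dg$. Moving the derivative onto $\psi$ gives
$$|\nabla\tilde f(x)|^2\le Ck^7\int\big(f(xg)-f(x)\big)^2\psi(g)\,dg.$$
Hence
$$
\begin{aligned}
\operatorname{Var}_\mu f&\le2\int(f-\tilde f)^2d\mu+2\tau_{\rm full}\int|\nabla\tilde f|^2d\mu\\
&\le Ck^7(1+\tau_{\rm full})\sup_{|g|_\infty\le k^{-3}}\int\big(f(xg)-f(x)\big)^2d\mu.
\end{aligned} \tag{15}
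$$
Insert (14). Since $\tau_{\rm full}\le k^\beta$, the variance term can be absorbed on the left. $\square$

We build the paths from commutators, using the following result (see Appendix A for the proof). It is essential that $C_0$ does not depend on $r$.

**Result 1.** *There is an absolute constant $C_0\ge1$ with the following property. For each $r\ge2$ there is a fixed word $W$ in letters $\exp(tu_\nu)$, with $|t|\le1$ and $1\le\nu\le4$, and their inverses. Let $\|u_\nu\|_\infty\le\lambda$, with $\lambda$ small in terms of $r$. Replace each letter by an element within $d_\infty$-distance $\eta\lambda$, where $\eta\le1$, and its inverse by the inverse of that element. Then*
$$
d_\infty\big(W,\exp([u_1,u_2]+[u_3,u_4])\big)\le C_0\eta\lambda^2+C_r\lambda^{r+1}.
$$

Set $A=2\log(2C_0)+6$.

Call $u$ *$(L,\rho,\eta)$-realizable* if there is a continuous map $g:[-1,1]\to\mathcal X_k$ such that $d_\infty(g(t),\exp tu)\le\eta$ and each $g(t)$ is reached from $e$ by a horizontal path of length at most $L$ and radius at most $\rho$.

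A *scheme of depth $J$* for target $i$ is a sequence $\Phi_0,\dots,\Phi_J$ of families of functions from the targets to $[-1,1]$, each containing 0, such that:

1. every member of $\Phi_{j+1}$ equals $\phi_1\phi_2\pm\phi_3\phi_4$ for some $\phi_\nu\in\Phi_j$;
2. some member of $\Phi_J$ is uniformly within $k^{-5}$ of $1_{\{i\}}$.

**Theorem 4.** *Fix $0<\delta\le1/3$. Let $J\le2\log k$ and $\sqrt k=n_0\ge\dots\ge n_J\ge1$, and put $\lambda_j=k^{-\delta}/n_j$. Suppose every target has a scheme of depth $J$ such that:*

1. *$\|\phi\|_2\le n_j$ for $\phi\in\Phi_j$;*
2. *$\lambda_0\phi E$ is $(L_0,2k^{-\delta},k^{-A}\lambda_0)$-realizable for every $\phi\in\Phi_0$ and every axis $E$, where $1\le L_0\le e^{\log^2k}$.*

*Then, for large $k$,*
$$
\tau(z)\le k^{11}(1+\tau_{\rm full})L_0^2\prod_{j<J}k^{3\delta}n_j^2. \tag{16}
$$

**Proof.** Fix $r$ with $\delta(r-1)>A$. Starting from $\rho_0=2k^{-\delta}$ and $\eta_0=k^{-A}$, define
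$$
L_{j+1}=CL_j\frac{\lambda_{j+1}}{\lambda_j^2},\qquad
\rho_{j+1}=\rho_j+Ck^{-\delta},\qquad
\eta_{j+1}=2C_0\eta_j+2C_rk^{-\delta(r-1)}.
$$
The choices of $A$ and $r$ give $\eta_j\le k^{-5}$ for $j\le J$. We claim that $\lambda_j\phi E$ is $(L_j,\rho_j,\eta_j\lambda_j)$-realizable for $\phi\in\Phi_j$.

Assume this at level $j$, and let $\phi=\phi_1\phi_2\pm\phi_3\phi_4\in\Phi_{j+1}$. By cyclic symmetry take $E=E_3$. Put
$$M=\lceil\lambda_{j+1}/\lambda_j^2\rceil\le2\lambda_{j+1}/\lambda_j^2,\qquad \sigma=(\lambda_{j+1}/M)^{1/2}\le\lambda_j.$$
For $|t|\le1$, apply Result 1 to
$$
u_1=t\sigma\phi_1E_1,\quad u_2=\sigma\phi_2E_2,\quad u_3=\pm t\sigma\phi_3E_1,\quad u_4=\sigma\phi_4E_2,
$$
replacing each letter by its realization. Inverses are reached by reversing paths. The resulting element $W$ is continuous in $t$. By bi-invariance, for $n\le M$,
$$
d_\infty\big(W^n,\exp(nt\sigma^2\phi E_3)\big)\le M\big(C_0\eta_j\lambda_j^2+C_r\lambda_j^{r+1}\big)\le\eta_{j+1}\lambda_{j+1}.
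$$
Take $g(t)=W^M$. Every $W^n$ and every realized letter has $|\cdot|_2\le2k^{-\delta}$, and the word has bounded length. The concatenated path therefore has length at most $L_{j+1}$ and radius at most $\rho_{j+1}$. This proves the claim, and the recursions give
$$
L_J\le L_0\sqrt k\prod_{j<J}Ck^\delta n_j,\qquad \rho_J\le Ck^{-\delta}\log k.
$$

It remains to reach the endpoints exactly. Put $\lambda=\lambda_J$, so that $k^{-1}\le\lambda\le k^{-\delta}$. Each $\lambda1_{\{i\}}E_\nu$ is $(L_J,\rho_J,2k^{-5}\lambda)$-realizable, by a map $g_{i\nu}$. For $\|u\|_\infty\le1/k$ set $\Psi(u)=\prod_{i,\nu}g_{i\nu}(u_{i\nu})$, in a fixed order. Then
$$
\|\lambda^{-1}\log\Psi(u)-u\|_\infty\le Ck^{-2}.
$$
If $\|v\|_\infty\le1/(2k)$, the continuous map $u\mapsto u+v-\lambda^{-1}\log\Psi(u)$ preserves the ball $\|u\|_\infty\le1/k$. By Brouwer's theorem it has a fixed point, at which $\Psi(u)=\exp\lambda v$.

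Thus every $g$ with $|g|_\infty\le k^{-3}$ is reached by a path of length at most $3kL_J$. The partial products of $\Psi(u)$ have $|\cdot|_2\le\lambda$, so the radius is at most $\rho_J+\lambda\le1/N$. Lemma 3 gives (16). $\square$

## 5. Algorithm for isolating a target

We now construct the designs and their schemes. First fix $m\ge2$ and put $d=3m-3$.

Let $\bar z=(E_1,E_2,0,\dots,0)\in(\mathbb R^3)^m$. Choose a basis $\zeta_1,\dots,\zeta_d$ of a complement of the three-dimensional space $\{(v\times\bar z_a)_a:v\in\mathbb R^3\}$. Put $z(y)=\bar z+\sum_by_b\zeta_b$ for $y\in\mathbb R^d$. The following is proved in Appendix A.

**Result 2.** *For every monomial $y^\nu$ and every axis $E$, there is a Lie polynomial $\Pi$ in $m$ variables such that $\Pi(z(y))=y^\nu E+O(|y|^{|\nu|+1})$ as $y\to0$.*

Let $n=\lceil k^{1/d}\rceil$, and give the targets distinct labels $y(l)\in\{1/n,2/n,\dots,1\}^d$. The design is
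$$
(z_{1,l},\dots,z_{m,l})=z(h\,y(l)),\qquad h=k^{-A-1}. \tag{17}
$$
It satisfies (3) for large $k$.

Fix an integer $s\ge1$, and put $Q=2^s$ and $P=\lceil\log_Qn\rceil+\lceil3\log\log k\rceil$. For a target $i$, write $t(l)=y(l)-y(i)$. The following algorithm acts on $d$ complex functions of $l$.

**Algorithm 1.** Start with
$$
w_b=(1+\mathrm it_b)^2(1-t_b^2)\prod_{b'\ne b}(1-t_{b'}^4),\qquad 1\le b\le d.
$$
Repeat the following block $P$ times.

1. For $b'=1,\dots,d$ in turn, replace all the $w_b$ simultaneously by $w_b\operatorname{Re}w_{b'}$.
2. Replace all the $w_b$ by their squares, $s$ times in succession.

Let $\Phi_j$ consist of 0 and the real and imaginary parts of the $w_b$ after $j$ replacements. The total number of replacements is $J=(s+d)P$, which is at most $2\log k$ for large $k$.

**Lemma 4.** *These families form a scheme for target $i$. After $p$ complete blocks, all subsequent members satisfy $\|\phi\|_2^2\le C(1+kQ^{-pd})$.*

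**Proof.** Put $\theta_b=2\arctan t_b$, so that $\frac\pi2|t_b|\le|\theta_b|\le\frac\pi2$. After $p$ blocks we have $w_b=\chi_pe^{\mathrm iQ^p\theta_b}$, with a common modulus $\chi_p$. Here $\chi_0=\prod_b(1-t_b^4)\in[0,1]$. The modulus never increases, it equals 1 at target $i$, and
$$
\chi_{p+1}\le\chi_p^2\min_b|\cos(Q^p\theta_b)|.
$$

For $l\ne i$, define the integer $p(l)\ge0$ by
$$\tfrac\pi2Q^{-p(l)-1}<\max_b|\theta_b(l)|\le\tfrac\pi2Q^{-p(l)}.$$
Then $\chi_{p(l)+1}(l)\le\cos(\pi/(2Q))$. Consequently
$$
\chi_p(l)\le\exp\big(-c\,2^{p-p(l)}\big)\qquad\text{for }p>p(l).
$$
Distinct labels differ by at least $1/n$ in some coordinate, so $p(l)\le\log_Qn$. Thus $\chi_P(l)\le k^{-5}$ for $l\ne i$, while $w_1(i)=1$ throughout. Each replacement has the required quadratic form, so we have a scheme.

At most $(2nQ^{-p}+1)^d\le C(1+kQ^{-pd})$ targets satisfy $p(l)\ge p$. Therefore
$$
\|\chi_p\|_2^2\le C(1+kQ^{-pd})\Big(1+\sum_{u\ge1}Q^{ud}e^{-c2^u}\Big),
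$$
and the series converges. $\square$

**Proof of Theorem 1.** *Upper bound.* We check the second hypothesis of Theorem 4 for the design (17). Each $\phi\in\Phi_0$ is a polynomial in $y(l)$ of degree at most $4d$, with bounded coefficients. By Result 2, $\|\phi E-u\|_\infty\le Ch$ for a combination $u$ of boundedly many iterated brackets of the $z_a$. Their lengths are at most some $\ell=\ell(m)$, and their coefficients are $O(h^{-4d})$.

For a large integer $M$, put $\vartheta=h^{-4d}/M$. By (A.1), the product of the corresponding group commutators approximates $\exp(t\lambda_0u/M)$ within $C\vartheta^{1+1/\ell}$, continuously in $t\in[-1,1]$. Here the absolute value of each coefficient is divided into equal factors among the letters, and its sign is put in the first letter. The product is reached by a path of length at most $C\vartheta^{1/\ell}$.

Repeat this path $M$ times. The accumulated error is at most $Ch^{-4d}\vartheta^{1/\ell}$. If $M$ is a sufficiently large fixed power of $k$, the whole path stays within $d_\infty$-distance $k^{-A}\lambda_0$ of the segment from $e$ to $\exp(t\lambda_0\phi E)$, and it ends within that distance of the endpoint. The hypothesis therefore holds with $L_0=k^{O(1)}$.

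By Lemma 4 we may take $n_j^2=\min\{k,C(1+kQ^{-pd})\}$, where $p=\lfloor j/(s+d)\rfloor$. Then
$$
\begin{aligned}
\sum_{j<J}\log n_j^2&\le(s+d)\sum_{p\ge0}(\log k-pds\log2)_++O(\log k)\\
&=\Big(1+\frac ds\Big)\frac{\log^2k}{2d\log2}+O(\log k).
\end{aligned}
$$
Now (16) gives
$$\limsup_{k\to\infty}\frac{\log\tau(z)}{\log^2k}\le\frac{1+d/s}{2d\log2}+6\delta.$$
The design depends on neither $s$ nor $\delta$. Let $s\to\infty$ and $\delta\to0$.

*Lower bound.* Fix $0<\delta<1$ and put $J=\lfloor(1-\delta)\log_2k/d\rfloor$. Choose $r,s$ with $(1-\delta)(1+2/r)<1-3/s$. Since $D_j\le C2^{jd}$, Theorem 3 applies to every design. Summing the logarithms in (4) gives
$$
\liminf_{k\to\infty}\frac{\log\tau_m}{\log^2k}\ge\frac{(1-\delta)-\frac12(1+1/r)(1-\delta)^2}{d\log2}.
$$
Let $r\to\infty$ and then $\delta\to0$. $\square$

**Proof of Theorem 2.** *Upper bound.* Let $J=\lfloor\log_2(1/\alpha)\rfloor+1$, $n=2^J$ and $q=\lceil k^{1/n}\rceil$. Label the targets by distinct strings of $n$ digits in base $q$. For each position, digit value and axis $E$, use the field $n^{-1/2}1_SE$, where $S$ is the set of targets with that value in that position. This satisfies (3). Since $1/n<\alpha$, the number of fields is $3nq\le m$ for large $k$.

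For target $i$, split the positions into consecutive blocks of size $2^j$. Let $\Phi_j$ contain 0 and, for each block, the indicator of agreement with the label of $i$ on that block. This is a scheme of depth $J$. Its initial members are realized exactly by single flows, with $L_0=1$. Theorem 4, with $n_j=\sqrt k$ and $\delta=1/(3J)$, gives $\tau(z)\le(1+\tau_{\rm full})k^{J+12}$. Both upper bounds follow.

*Lower bound.* Put $J=\lfloor\log_2(1/\alpha)\rfloor-5$. If $J<0$, it suffices to note that $\tau_m\ge c$, by (3) and a test function of one pose. Otherwise, for large $k$,
$$D_j\le(3m)^{2^j}\le k^{\alpha2^{j+1}}.$$
Hence $D_{J+1}\le k^{1/8}$ and $\prod_{j\le J}D_{j+1}^2\le k^{1/2}$. Theorem 3, with $r=1$ and $s=6$, gives $\tau_m\ge k^{J-11}\ge k^{\log_2(1/\alpha)-17}$. $\square$

## 6. Examples

**Separated targets.** Take the Haar prior and the additive Gaussian likelihood of Srivastava et al. (2002, Eq. (6)), with the targets in disjoint windows of the image. The energy is then a sum of functions $h_i(x_i)$. Condition (P) holds if these come from a fixed finite list of smooth functions, none invariant under rotation about a body axis.

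For instance, observe the orthographic projections of three orthonormal landmarks in unit Gaussian noise, and suppose they are seen where the identity pose puts them. Then $h_i(x)=2-x_{11}-x_{22}$, which satisfies (P). The best sampler (1) with two Wiener processes has relaxation time $k^{(1+o(1))(\log_2k)/6}$.

The slowness is visible in a single pose. For the function (9), the stationary process satisfies $\mathbb E(f(X(t))-f(X(0)))^2\le2t\,\mathcal E(f)$. So the probability that target $i$ has angle at most 1 at time 0 and at least 2 at time $t$ is at most $CktL^{-2}+2e^{-R}$.

**No data.** The information condition in (P) cannot be dropped. Let $H=0$, $z_{1,l}=(l/k)E_1$ and $z_{2,l}=E_2$. Conjugating $z_2$ by $\exp(\pi nz_1/2)$ gives, at target $l$,
$$\cos\Big(\frac{\pi nl}{2k}\Big)E_2+\sin\Big(\frac{\pi nl}{2k}\Big)E_3,\qquad 0\le n<4k.$$
By Fourier inversion, as in Pryor and Khaneja (2006), $1_{\{i\}}E_2$ and $1_{\{i\}}E_3$ are combinations of these vectors whose coefficients have absolute sum at most 2. Conjugation by $\exp(\pi z_2/2)$ supplies $1_{\{i\}}E_1$.

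The Trotter formula therefore realizes each $k^{-1}1_{\{i\}}E$ within $k^{-6}$ by paths of polynomial length. The Brouwer argument in Theorem 4 then reaches every $g$ with $|g|_\infty\le k^{-3}$. Since $H=0$, (11) applies with $w=w'=1$ regardless of the radius, and (15) gives $\tau_2\le k^{O(1)}$.

**Births and deaths.** The jumps of Srivastava et al. (2002, Section 5) add or remove the last target. Consider a reversible sampler with such jumps on $\bigcup_{n\ge k}\mathcal X_n$. Suppose that the posterior marginal of the first $k$ poses satisfies (P), and that the first $k$ components of the $m$ fields do not depend on $n$. The jumps leave the function (9) unchanged, and its variance and Dirichlet form are as before. The lower bounds of Theorems 1 and 2 therefore hold for this jump–diffusion process.

## 7. Conclusion

For posteriors satisfying (P), the $3k$ Wiener processes of the pose sampler can be replaced by two. The resulting relaxation time is at best quasi-polynomial, and Theorem 1 gives the sharp constant for every fixed number of fields. A polynomial relaxation time is attainable exactly when the number of fields is at least a positive power of $k$. These conclusions concern the reversible diffusion (1) with fixed left-invariant fields. Fields that vary with the state or are redrawn over time are not covered.

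## Appendix A. Proofs of Results 1 and 2

Write $(g,h)=ghg^{-1}h^{-1}$. Let $b$ be an iterated bracket of length $n$ in vectors $v_1,\dots,v_n$ of norm at most $\lambda$. By the Baker–Campbell–Hausdorff formula, the corresponding iterated commutator of the $\exp v_\nu$ equals
$$
\exp\big(b+O_n(\lambda^{n+1})\big). \tag{A.1}
$$
This holds target by target, so the constants do not depend on $k$.

**Proof of Result 1.** Start with $W=(\exp u_1,\exp u_2)(\exp u_3,\exp u_4)$. The logarithm of
$$W^{-1}\exp([u_1,u_2]+[u_3,u_4])$$
is a Lie series with no terms of degree less than 3. Write its lowest homogeneous part as a sum of iterated brackets with coefficients in $[-1,1]$, repeating brackets if necessary. Append the corresponding commutators to $W$, putting each coefficient in the first letter. By (A.1), this cancels that part. After finitely many steps the error is at most $C_r\lambda^{r+1}$.

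Now regard the letters as independent variables. A commutator of length $n$ vanishes to order $n$ at the identity, so its differential is $O_n(\lambda^{n-1})$ when its letters have size at most $2\lambda$. Perturbing the letters changes the two initial commutators by at most $C'\eta\lambda^2$, with $C'$ absolute. The appended commutators have length at least 3, so together they change by at most $C_r'\eta\lambda^3$. For small $\lambda$ we may take $C_0=C'+1$. $\square$

**Proof of Result 2.** Work modulo terms quadratic in $y$, and let $\mathfrak h$ be the Lie algebra generated by the affine functions $z_a(y)$. Its constant terms fill $\mathbb R^3$. Its elements with zero constant term form a space invariant under every map $w\mapsto v\times w$. These maps generate all $3\times3$ matrices. Hence that space is $\mathbb R^3\otimes U$ for some space $U$ of linear forms in $y$.

Suppose that $U$ annihilates some $y\ne0$. The linear part of an element of $\mathfrak h$, evaluated at $y$, then depends only on its constant term. This defines a derivation of $(\mathbb R^3,\times)$, and every such derivation has the form $w\mapsto v\times w$. Applying it to the generators gives
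$$\sum_by_b\zeta_b=(v\times\bar z_a)_a,$$
contrary to the choice of the $\zeta_b$. So $U$ contains every linear form, which proves the result in degrees 0 and 1. Higher degrees follow by induction from $[y^\nu E_1,y_bE_2]=y^\nu y_bE_3$ and its cyclic versions. $\square$
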